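# Pincus Theorems for the Whole Path and the Oscillation of Annealing Distributions

Claude

*Autonomous unpublished manuscript*

### Abstract

For a continuous function with finitely many global minima, Charnes and Wolfe showed that Pincus' expected value vector tends along a subsequence to a convex combination of the minima. We determine which entire asymptotic paths are possible. Let $K$ be a compact null set in the support of the volume measure of a compact domain. A path of probability measures on $K$ is asymptotic to the Gibbs distributions of some continuous function with minimum set $K$ if and only if it is asymptotic to a path of square integrable speed. The same holds for the expected value vector.

Under a volume condition, satisfied by finitely many interior minima, we give an exact criterion for smooth functions flat on $K$. For finitely many interior minima, at least two in number, this criterion governs all smooth functions in dimensions one and two, and fails in dimensions four and higher. We also determine the cooling schedules along which the Gibbs distributions can be prescribed at will.

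### Keywords

Pincus Theorems, Global Optimization, Gibbs Distributions, Cooling Schedules, Laplace's Method

## Introduction

In 1968 Pincus [1] expressed the unique global minimum point of a continuous function $F$ on a compact set as the limit, for $\lambda\to\infty$, of the mean $m(\lambda)$ of the distribution $P_\lambda$ with density proportional to $e^{-\lambda F}$. In 1988 Charnes and Wolfe [2, Theorem 1] allowed finitely many minima. They obtained a subsequence along which $m(\lambda)$ tends to a convex combination of them. This leaves open what $m(\lambda)$ does off the subsequence.

One line of work finds the full limit under additional structure. Hwang [3] treats nondegenerate manifolds of minima, Athreya and Hwang [4] and Bras [5] treat classes of degenerate minima, and Larsson [6] gives a recent account of the real analytic case.

A second line constructs divergence. Van Enter and Ruszel [7] did so with nested wells. Coronel and Rivera-Letelier [8] obtained smooth examples which diverge along a prescribed sequence of values of $\lambda$, by working on a sparse subsequence of it. Gayral, Sablik and Taati [9] characterized the sets of limit points for a class of lattice models. These results concern divergence and limit points. We know of no earlier description of the possible paths as functions of $\lambda$.

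Theorem 1 gives such a description. There is just one obstruction, a bound on the mean square speed, and every path which respects it occurs. Theorem 2 shows that for smooth functions the answer depends on the dimension. Theorem 3 gives an exact criterion for cooling schedules. For continuous functions, the distributions along $\lambda_0<\lambda_1<\cdots$ can be prescribed at will precisely when $\sum(\lambda_{j+1}-\lambda_j)^{-1}<\infty$.

The bound of speed by variance in Lemma 1 is the familiar idea of thermodynamic length [10], and the related convexity of the logarithm of the partition function is used to design schedules in [11]. Our construction uses the nested wells of [7, 8]. What is new is that their depths and volumes can be tuned to meet the speed bound. For the two-dimensional analysis, compare Greenblatt [12] and, for the effect of flat terms, Kamimoto and Nose [13]. The four-dimensional example exploits the instability of real singularity exponents discovered by Varchenko [14].

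## Pincus Theorems for the Whole Path

Write $|X|$ for volume in Euclidean space $E^n$, $B(z,r)$ for a closed ball, and $X^r$ for the closed $r$-neighborhood of $X$. Throughout, $S\subset E^n$ is compact and $K\subset S$ is nonempty and compact, with
$$|K|=0,\qquad |S\cap B(z,r)|>0\quad(z\in K,\ r>0).$$
This includes the setting of [2]. A *potential* is a continuous $F\ge0$ on $S$ whose zero set is $K$. Put
$$Z(\lambda)=\int_Se^{-\lambda F}dx,\qquad dP_\lambda=\frac{e^{-\lambda F}dx}{Z(\lambda)},\qquad m(\lambda)=\int x\,dP_\lambda .$$

Let $\mathcal P(X)$ be the set of probability measures on $X$. On $\mathcal P(S)$ we use the distance $W(\mu,\nu)=\sup\int f\,d(\mu-\nu)$, taken over 1-Lipschitz $f$. It metrizes weak convergence and dominates the distance between the means.

A *path* is any map $\gamma:[0,\infty)\to\mathcal P(S)$. Two paths are *asymptotic* if their distance tends to zero as $\lambda\to\infty$. A potential *follows* $\gamma$ if $P_\lambda$ is asymptotic to $\gamma$. A *speed* of $\gamma$ is a locally square integrable $g\ge0$ such that $W(\gamma(a),\gamma(b))\le\int_a^bg$ for all $a<b$. Its *action* is
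$$\mathcal A_g(\lambda)=\int_0^\infty\min(s,\lambda)\,g(s)^2\,ds .$$
Note that $\mathcal A_g(\lambda)=o(\lambda)$ if and only if $g\in L^2(0,\infty)$.

We consider three classes of potentials, each with a *gauge* $\Phi$.

* $\mathcal C$ consists of all potentials, and $\Phi(\lambda)=\lambda$.
* $\mathcal C^\flat$ consists of the *flat* potentials: restrictions of $C^\infty$ functions on $E^n$ all of whose derivatives vanish on $K$. Here $\Phi(\lambda)=\log(1+\lambda)$.
* $\mathcal C^\omega$ consists of the potentials with $|F(x)-F(y)|\le C\omega(|x-y|)$ for some $C$, where $\omega$ is a given continuous, concave, increasing function with $\omega(0)=0$. Here
$$\Phi(\lambda)=\Phi_\omega(\lambda)=\inf_{0<r\le1}\{\lambda\omega(r)+\log(1/r)\}.$$

For Hölder moduli, $\Phi_\omega$ has the order of $\log\lambda$. Every gauge is nondecreasing, has $\Phi(1)>0$, and is at least $c\log\lambda$ for large $\lambda$. For $\Phi_\omega$ the last fact follows from $\omega(r)\ge\omega(1)r$ on $[0,1]$.

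Whenever $\mathcal C^\flat$ or $\mathcal C^\omega$ is considered, we assume that for some $c,C,\kappa>0$,
$$|S\cap B(z,r)|\ge cr^n,\qquad |K^r|\le Cr^\kappa\qquad(z\in K,\ 0<r\le1).\tag{1}$$
This holds if $K$ is interior to $S$ and has upper box dimension less than $n$, in particular for finitely many interior minima.

**Theorem 1:** *Every potential follows some path in $\mathcal P(K)$. Conversely, let $\gamma$ be any path in $\mathcal P(K)$. Then:*

*(a) Some potential follows $\gamma$ if and only if $\gamma$ is asymptotic to a path with a speed in $L^2(0,\infty)$.*

*(b) Under (1), some flat potential follows $\gamma$ if and only if $\gamma$ is asymptotic to a path with action $o(\log\lambda)$.*

*(c) Under (1), for some potential in $\mathcal C^\omega$ to follow $\gamma$ it is sufficient that $\gamma$ be asymptotic to a path with action $o(\Phi_\omega)$, and necessary that it be asymptotic to one with action $O(\Phi_\omega)$.*

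*The same statements hold with $m(\lambda)$, the convex hull $\operatorname{conv}K$, and $E^n$ in place of $P_\lambda$, $\mathcal P(K)$, and $\mathcal P(S)$.*

For finite $K$, the first sentence and compactness give the theorem of [2]. We prepare the proof with three lemmas.

**Lemma 1:** *Let $V(\lambda)$ be the variance of $F$ under $P_\lambda$, and put $\Psi(\lambda)=\log(|S|/Z(\lambda))$. Then $P_\lambda$ is asymptotic to a path in $\mathcal P(K)$, it has the speed $(\operatorname{diam}S)\sqrt V$, and*
$$\int_0^\infty\min(s,\lambda)V(s)\,ds=\Psi(\lambda).\tag{2}$$
*Moreover $\Psi=o(\Phi)$ for $\mathcal C$ and $\mathcal C^\flat$, and $\Psi=O(\Phi)$ for $\mathcal C^\omega$.*

**Proof:** We have $P_\lambda\{F\ge2\epsilon\}\le e^{-\lambda\epsilon}|S|/|\{F<\epsilon\}|\to0$. Hence $P_\lambda$ is asymptotic to its image under a Borel nearest point map onto $K$, and $\bar F(\lambda)=\int F\,dP_\lambda\to0$.

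The derivative of $\int f\,dP_\lambda$ is $-\operatorname{Cov}_\lambda(f,F)$, so the Cauchy–Schwarz inequality gives the speed. Also $\Psi'=\bar F$ and $\bar F'=-V$. Thus $\Psi(\lambda)=\int_0^\lambda\int_u^\infty V(s)\,ds\,du$, which is (2), and $\Psi=o(\lambda)$.

For $F\in\mathcal C^\omega$, integration over $S\cap B(z,r)$ with $z\in K$ gives $Z\ge cr^ne^{-C\lambda\omega(r)}$, whence $\Psi=O(\Phi_\omega)$. For flat $F$ we have $F\le C_Nr^N$ on this set, for every $N$. Taking $r=\lambda^{-1/N}$ gives $\Psi\le(n/N)\log\lambda+O_N(1)$. Q.E.D.

**Lemma 2:** *Let $\sigma$ be a positive measure on $[0,\infty)$ with $\int\min(s,\lambda)\,d\sigma=o(\Phi(\lambda))$. There is a finite nondecreasing function $A\ge1$, tending to infinity, with $\int A(s)\min(s,\lambda)\,d\sigma=o(\Phi(\lambda))$.*

**Proof:** Put $G_T(\lambda)=\int_{[T,\infty)}\min(s,\lambda)\,d\sigma$. Then $\sup_{\lambda\ge1}G_T/\Phi\to0$ as $T\to\infty$. Indeed, $G_T\le G_0=o(\Phi)$ handles $\lambda\ge\Lambda$ for large $\Lambda$, and $G_T\le\Lambda\sigma[T,\infty)\to0$ handles the rest. Choose $T_i\uparrow\infty$ so that the supremum is at most $2^{-i}$. By dominated convergence, $A=1+\sum_i1_{[T_i,\infty)}$ works. Q.E.D.

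A *schedule* is a sequence $0<\lambda_0<\lambda_1<\cdots\to\infty$. Put
$$\Delta_j=\lambda_{j+1}-\lambda_j,\qquad D(\lambda)=\sum_j\frac{\min(\lambda,\lambda_j)}{\Delta_j}.$$

**Lemma 3:** *Fix one of the three classes, a schedule with $D=o(\Phi)$, and measures $\nu_j\in\mathcal P(K)$. There is a potential in the class with $W(P_{\lambda_j},\nu_j)\to0$, for which the distance from $P_\lambda$ to the segment $[\nu_j,\nu_{j+1}]$ tends to zero as $j\to\infty$, uniformly for $\lambda\in[\lambda_j,\lambda_{j+1}]$.*

**Proof:** *Depths and volumes.* Let $N(\lambda)$ count the $j$ with $\lambda_j<\lambda$, and let $M>1$. Among the $j$ with $\lambda_{j+1}\le\lambda$, at most $MD(\lambda)$ have $\Delta_j\le M\lambda_j$, and at most $\log(\lambda/\lambda_0)/\log M$ have $\Delta_j>M\lambda_j$. Since $M$ is arbitrary, $N=o(\Phi)$. Consequently
$$\sum_j\min(\lambda,\lambda_{j+1})/\Delta_j\le D(\lambda)+N(\lambda)=o(\Phi(\lambda)).$$
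Apply Lemma 2 to the measure with mass $1/\Delta_j$ at $\lambda_{j+1}$. We get numbers $A_j\ge1$, $A_j\to\infty$, with
$$L_j:=\sum_iA_i\frac{\min(\lambda_{j+1},\lambda_{i+1})}{\Delta_i}=o(\Phi(\lambda_{j+1})).\tag{3}$$
For a number $w_0>0$ chosen below, define
$$u_j=\frac{2A_j}{\Delta_j},\qquad t_j=\sum_{i\ge j}u_i,\qquad w_{j+1}=w_j\exp\Big(-u_j\frac{\lambda_j+\lambda_{j+1}}2\Big).$$
These definitions give
$$L_j\ge j+1,\qquad \lambda_{j+1}t_j\le2L_j,\qquad w_0e^{-2L_j}\le w_{j+1}\le e^{-A_j}w_j.\tag{4}$$

*The wells.* Given $0<\epsilon\le1$, take a finite $\epsilon$-net of $K$ and disjoint balls of radius at most $\epsilon$ about its points. Let $w(\epsilon)>0$ be the least volume in which one of these balls meets $S$.

Given $\nu\in\mathcal P(K)$ and $0<w\le w(\epsilon)$, move the mass of $\nu$ to nearest net points, obtaining weights $p_\alpha$. Shrink the balls until they meet $S$ in volumes $p_\alpha w$. The uniform distribution on the part of $S$ which they cover is then within $2\epsilon$ of $\nu$.

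Take $w_0=w(1)$. Since $w_j\downarrow0$, there are $\epsilon_j\to0$ with $w_j\le w(\epsilon_j)$. We obtain finite unions $B_j\subset K^{\epsilon_j}$ of disjoint balls centered on $K$, with $|S\cap B_j|=w_j$. The uniform distribution $\beta_j$ on $S\cap B_j$ satisfies $W(\beta_j,\nu_j)\to0$.

The sets $C_j=K\cup\bigcup_{i\ge j}B_i$ are compact and decrease to $K$. Choose $\delta_j\downarrow0$ so that
$$N_j=C_{j+1}^{\delta_j},\qquad X_j=N_j\setminus C_{j+1}\qquad\text{satisfy}\qquad |X_j|\le\frac{w_{j+1}}{j+1}.\tag{5}$$

Under (1) we can, and do, take $\delta_j=e^{-ML_j}$ with a constant $M\ge1$. To see this, let $\delta\le1/4$. The $\delta$-neighborhoods of $K$ and of all the balls of radius at most $\sqrt\delta$ lie in $K^{2\sqrt\delta}$. Enlarging a ball of radius $r>\sqrt\delta$ by $\delta$ adds volume at most $C\sqrt\delta\,r^n$. By (1), the sum of $r^n$ over all the balls is at most $C\sum w_i<\infty$. Therefore $|C_j^\delta\setminus C_j|\le C(\delta^{\kappa/2}+\delta^{1/2})$, uniformly in $j$. As $w_{j+1}/(j+1)\ge w_0e^{-3L_j}$ by (4), a large $M$ suffices.

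By mollification choose smooth $\chi_j:E^n\to[0,1]$, equal to $0$ near $C_{j+1}$ and to $1$ outside $N_j$, with derivatives of order $k$ bounded by $C_k\delta_j^{-k}$. Set
$$F=\sum_ju_j\chi_j .$$
The series converges uniformly. The $N_j$ decrease to $K$, so $F$ vanishes exactly on $K$.

*The distributions.* Put $a_j=w_je^{-\lambda t_j}$. Outside $N_j$ we have $F\ge t_j$, and on $B_j\setminus N_j$ we have $F=t_j$. For $j\ge1$, the shell $N_{j-1}\setminus N_j$ contains $B_j\setminus N_j$, and the rest of the shell lies in $X_{j-1}$. Also
$$|S\cap N_j|\le\sum_{i>j}w_i+|X_j|\le3w_{j+1}.$$
Hence the restriction of $e^{-\lambda F}dx$ to the part of $S$ in this shell differs from $a_j\beta_j$, in total variation, by at most $(3e^{-A_j}+1/j)a_j$. The set $S\setminus N_0$ carries mass at most $|S|a_0/w_0$. Thus, on $S$,
$$\Big\|e^{-\lambda F}dx-\sum_ja_j\beta_j\Big\|\le\sum_j\eta_ja_j,\tag{6}$$
where $\eta_j\to0$ and the $\eta_j$ do not depend on $\lambda$.

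Now
$$\log\frac{a_{i+1}}{a_i}=u_i\Big(\lambda-\frac{\lambda_i+\lambda_{i+1}}2\Big).$$
This is at least $A_i$ for $\lambda\ge\lambda_{i+1}$, and at most $-A_i$ for $\lambda\le\lambda_i$. So for $\lambda\in[\lambda_j,\lambda_{j+1}]$,
$$\sum_{i<j}a_i\le2e^{-A_{j-1}}a_j,\qquad\sum_{i>j+1}a_i\le2e^{-A_{j+1}}a_{j+1}.$$
By (6), $P_\lambda$ is within $o(1)$ of $(a_j\beta_j+a_{j+1}\beta_{j+1})/(a_j+a_{j+1})$, uniformly on this interval. At $\lambda=\lambda_j$ we also have $a_{j+1}/a_j=e^{-A_j}\to0$. Both limit assertions follow.

*Regularity.* For $\mathcal C^\flat$, (3) says that $L_j=o(\log\lambda_{j+1})$. For each $k$ and all large $j$, (4) then gives
$$u_j\delta_j^{-k}\le2L_je^{kML_j}/\lambda_{j+1}\le e^{-L_j}\le e^{-j}.$$
Every differentiated series converges uniformly, and its terms vanish on $K$. So $F$ is flat.

For $\mathcal C^\omega$, we have $\Phi_\omega(\lambda_{j+1})\le\lambda_{j+1}\omega(\delta_j^2)+2ML_j$. By (3) and (4), it follows that $t_j\le\omega(\delta_j^2)$ for all $j\ge j_0$, say. Let $r=|x-y|$, and consider the terms of $F(x)-F(y)$.

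* Those with $j\ge j_0$ and $\delta_j^2\le r$ total at most $t_{j_1}\le\omega(r)$, where $j_1$ is the first such index.
* One with $j\ge j_0$ and $\delta_j^2>r$ is at most $C\omega(\delta_j^2)r/\delta_j\le C\delta_j\omega(r)$, by concavity. Here $\sum\delta_j<\infty$.
* The finitely many remaining terms total at most $Cr$, which is $O(\omega(r))$ on $S$.

Hence $F\in\mathcal C^\omega$. Q.E.D.

**Proof of Theorem 1:** Lemma 1 gives the first sentence and all the necessary conditions, both for $P_\lambda$ and for $m(\lambda)$.

For sufficiency, let $\gamma$ be asymptotic to a path $\tilde\gamma$ with speed $g$ and $\mathcal A_g=o(\Phi)$. Take $A$ from Lemma 2 for $d\sigma=g^2ds$, and put
$$h(s)=\sqrt{A(s)}\,g(s)+\frac1{(s+e)\log(s+e)}.$$
The last term has infinite integral and bounded action. So $\int_0^\infty h=\infty$ and $\mathcal A_h=o(\Phi)$.

Define a schedule by $\int_0^{\lambda_j}h=j+1$. The Cauchy–Schwarz inequality gives $1/\Delta_j\le\int_{\lambda_j}^{\lambda_{j+1}}h^2$, and so $D\le\mathcal A_h=o(\Phi)$. The oscillation of $\tilde\gamma$ on $[\lambda_j,\lambda_{j+1}]$ is at most $A(\lambda_j)^{-1/2}\to0$. Hence that of $\gamma$ also tends to zero, and Lemma 3 with $\nu_j=\gamma(\lambda_j)$ supplies a potential following $\gamma$.

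For a path in $\operatorname{conv}K$, use the same schedule and any $\nu_j\in\mathcal P(K)$ with mean $\gamma(\lambda_j)$. Q.E.D.

## Some Examples

**A:** *The possible sets of limit points of $m(\lambda)$ are exactly the nonempty compact connected subsets of $\operatorname{conv}K$. Under (1), all of them occur for flat potentials.*

The limit set of a bounded continuous path is compact and connected, and for $m$ it lies in $\operatorname{conv}K$. Conversely, given such a set $L$, concatenate finer and finer chains through finer and finer nets of $L$. This yields $p_j\in L$ with $|p_{j+1}-p_j|\to0$ and limit set $L$. Apply Lemma 3 to measures with means $p_j$ and to $\lambda_j=e^{j^2}$, for which $D$ is bounded.

**B:** Let $K=\{z^1,z^2\}$ and $p>0$. *The weight of $z^1$ can be $\sin^2(\lambda^p)+o(1)$ if and only if $p<1/2$.*

For $p<1/2$ the speed is square integrable at infinity. For $p\ge1/2$, any asymptotic path has $\int_0^\lambda g\ge c\lambda^p$ for large $\lambda$, whereas $g\in L^2$ implies $\int_0^\lambda g=o(\sqrt\lambda)$.

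**C:** With the same $K$, assume (1). *A flat potential can have weight $\sin^2((\log\lambda)^p)+o(1)$ if and only if $p<1$.*

For $p<1$ the action is $o(\log\lambda)$. For $p\ge1$, argue as in B, using
$$\Big(\int_1^\lambda g\Big)^2\le\mathcal A_g(\lambda)\log\lambda .\tag{7}$$

## Special Pincus Theorems for Smooth Functions

We now remove the assumption of flatness.

**Theorem 2:** *Let $K=\{z^1,\dots,z^k\}$ be interior to $S$.*

*(a) If a potential is $C^\infty$ near $K$ and its Hessian has rank at least $n-2$ at every $z^\alpha$, then $P_\lambda$ is asymptotic to a path with action $o(\log\lambda)$. Hence, for $n\le2$, a path in $\mathcal P(K)$ is followed by a $C^\infty$ potential if and only if it is asymptotic to a path with action $o(\log\lambda)$.*

*(b) If $n\ge4$ and $k\ge2$, there is a $C^\infty$ potential for which the weight of $z^1$ is $\frac12+A\cos(\log\lambda-\theta)+o(1)$, with constants $A>0$ and $\theta$. Its path is not asymptotic to any path with action $o(\log\lambda)$.*

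Say that $f(\lambda)\to f_\infty$ *in density* if, for every $\epsilon>0$, the set of $s\in[0,T]$ with $|f(e^s)-f_\infty|>\epsilon$ has measure $o(T)$. Call a positive function $Z$ *regular of index $c$* if
$$\frac{\log Z(\lambda)}{\log\lambda}\to-c,\qquad\text{and}\qquad\frac{Z(a\lambda)}{Z(\lambda)}\to a^{-c}\ \text{ in density for each }a>0.$$
We use three elementary facts.

(i) Functions asymptotic to $C\lambda^{-c}(\log\lambda)^i$, with $C>0$, are regular. So are finite sums and products of regular functions.

(ii) A nonincreasing $Z$ with $\log Z=o(\log\lambda)$ is regular of index $0$. Indeed, $\log Z(e^s)-\log Z(ae^s)$ has constant sign, and its integral over $[0,T]$ telescopes to $o(T)$.

(iii) Let $Z=\int e^{-\lambda G}d\mu$ be regular, with $G\ge0$ and $\mu$ finite. Regularity persists if we add or remove a region of finite measure where $G$ is bounded away from zero. It also persists if $G$ and $\mu$ are multiplied by factors which lie between positive constants and tend to limits $b$ and $b'$ as $G\to0$. Indeed, up to exponentially small errors, the new integral lies between $(b'-\epsilon)Z((b+\epsilon)\lambda)$ and $(b'+\epsilon)Z((b-\epsilon)\lambda)$.

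**Lemma 4:** *Let $G\ge0$ be $C^\infty$ near $0\in E^2$ and vanish only at $0$. Then $\int e^{-\lambda G}dx\,dy$, taken over a small neighborhood of $0$, is regular.*

**Proof:** If $G$ is flat at $0$, use (ii) and the last estimate in the proof of Lemma 1.

Otherwise, after a rotation, $G(0,y)$ vanishes to a finite order $d$. Malgrange's preparation theorem [15, Theorem 7.5.5] gives $G=uR$, where $u$ is smooth, $u(0)>0$, and
$$R=y^d+\sum_{i<d}a_i(x)y^i$$
has real smooth coefficients with $a_i(0)=0$. By (iii) we may integrate $e^{-\lambda R}$ over a small rectangle. By (i) and symmetry it suffices to treat the half with $x>0$.

*The roots.* By the Newton–Puiseux theorem there is an integer $q$ such that, with $x=\xi^q$, the formal Taylor series of $R$ factors as $\prod(y-\hat\varphi_i(\xi))$, where $\hat\varphi_i\in\xi\,\mathbb C[[\xi]]$. By Borel's theorem choose smooth $\varphi_i$ with these Taylor series, equal for equal series and real for real series.

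Write $O(\xi^\infty)$ for a quantity which is $O(\xi^N)$ for every $N$. If the bounded coefficients of two monic polynomials of degree $d$ differ by at most $\epsilon$, their roots can be matched within $C\epsilon^{1/d}$. The roots $y_i$ of $R(\xi^q,\cdot)$ can therefore be numbered so that $y_i=\varphi_i+O(\xi^\infty)$.

Choose an integer $\ell\ge1$ exceeding the order of every nonzero difference $\hat\varphi_i-\hat\varphi_j$. Let $p_i$ be the truncation of $\hat\varphi_i$ through degree $\ell$. To each distinct real series attach the *horn* $|y-p_i(\xi)|\le\xi^\ell$. We work on $0<\xi<\xi_0$, with $\xi_0$ small enough that the horns are disjoint and lie in the rectangle.

*Outside the horns.* Here $|y-p_i|\ge\xi^\ell$ for all $i$. For a nonreal series this holds because its conjugate is also a formal root, so that its imaginary part has order less than $\ell$. Hence
$$R=(1+O(\xi))R_0,\qquad R_0=\prod|y-p_i(x^{1/q})|.$$
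Both $R_0$ and the region are semialgebraic. By Comte, Lion and Rolin [16], the volume of the members of a globally subanalytic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms. The area of $\{R_0\le t\}$ in our region is positive, and is therefore asymptotic to $Ct^c(\log1/t)^i$ as $t\downarrow0$. Its Laplace–Stieltjes transform is asymptotic to $C'\lambda^{-c}(\log\lambda)^i$. By (i) and (iii), this region contributes a regular function.

*Inside a horn.* Let $y_1,\dots,y_h$ be the roots belonging to its real series. They form a set invariant under conjugation, so their mean $\bar y$ is real. Put
$$y=\bar y+\xi^\ell v,\qquad e_i=(y_i-\bar y)/\xi^\ell,\qquad\rho=\max|e_i|.$$
Then $\sum e_i=0$ and $\rho=O(\xi^\infty)$. Since $R$ has no zero in the horn, $\rho>0$ and $h\ge2$. The variable $v$ ranges over an interval $I_\xi$ with endpoints $\pm1+O(\xi)$.

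The other roots contribute to $R$ a factor $(c_0+O(\xi))\xi^{a_0}$ with $c_0>0$. Put $a=a_0+h\ell$ and $b=q+\ell$. By (iii) it remains to prove the regularity of
$$I(\lambda)=\int_0^{\xi_0}\xi^{b-1}Y(\lambda\xi^a,\xi)\,d\xi,\qquad Y(T,\xi)=\int_{I_\xi}\exp\Big(-T\prod_{i\le h}|v-e_i|\Big)dv .$$

Let $r(v)=\min_i|v-e_i|$. The set of the $e_i$ has diameter at least $\rho$, so the product is at least $\max(r^h,\tfrac12\rho r^{h-1})$. Integration gives
$$T^{1/h}Y\le C\min\big(1,(T\rho^h)^{-\delta}\big),\qquad\delta=\frac1{h(h-1)}.\tag{8}$$
Rescaling $v$ by $T^{-1/h}$ and using dominated convergence gives, uniformly in $\xi$,
$$T^{1/h}Y\to c_h:=\int_{-\infty}^\infty e^{-|v|^h}dv\qquad\text{as }T\to\infty,\ T\rho^h\to0.\tag{9}$$
Put $Y_0(T)=\int_{-1}^1e^{-T|v|^h}dv$. By (9) for large $T$, and by continuity for bounded $T$, we have $Y/Y_0\to1$ whenever $\xi\to0$ and $T\rho^h\to0$.

Suppose first that $b\le a/h$. Let $I_0$ be the integral $I$ with $Y_0$ in place of $Y$. It is asymptotic to $C\lambda^{-b/a}$ if $b<a/h$, and to $C\lambda^{-1/h}\log\lambda$ if $b=a/h$.

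Fix $N>a$. On $\xi\le\lambda^{-1/N}$ we have $Y/Y_0\to1$ uniformly. The remaining range contributes to either integral at most
$$C\lambda^{-1/h}\int_{\lambda^{-1/N}}^{\xi_0}\xi^{b-1-a/h}d\xi\le(C'/N+o(1))\,I_0,$$
with $C'$ independent of $N$. Thus $I\sim I_0$, and $I$ is regular.

Suppose next that $b>a/h$. The measure $d\pi=\xi^{b-1-a/h}d\xi$ is finite. With $T=\lambda\xi^a$ and $\tau=\xi^a\rho^h$, we have
$$\lambda^{1/h}I=\int T^{1/h}Y\,d\pi,\qquad\text{and we put}\qquad M(\lambda)=\int\min\big(1,(\lambda\tau)^{-\delta}\big)\,d\pi .$$
Fix $0<\epsilon<1$. Since $\tau=O(\xi^\infty)$, we have $\pi\{\lambda\tau\le\epsilon\}=\lambda^{-o(1)}$. So $M$ is regular of index $0$, by (ii). Further,
$$(1-2^{-\delta})\epsilon^\delta\int_{\lambda\tau>\epsilon}\min\big(1,(\lambda\tau)^{-\delta}\big)\,d\pi\le M(\lambda/\epsilon)-M(2\lambda/\epsilon).$$
The right side divided by $M(\lambda)$ tends to zero in density. By (8), the range $\lambda\tau>\epsilon$ is therefore negligible in density, relative to $M$, in both $M$ and $\lambda^{1/h}I$. The range $T\le1/\epsilon$ has $\pi$-measure bounded by a negative power of $\lambda$, so it too is negligible.

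On what remains, the integrand of $M$ is $1$, and (9) makes $T^{1/h}Y$ as close to $c_h$ as we wish when $\epsilon$ is small. It follows that $\lambda^{1/h}I/M\to c_h$ in density. This same remaining range, together with (8), gives $\lambda^{-o(1)}\le\lambda^{1/h}I\le C$. Hence $I$ is regular. Q.E.D.

**Proof of Theorem 2(a):** Let $Z_\alpha$ be the integral of $e^{-\lambda F}$ over a small ball about $z^\alpha$. For $n\ge2$, the Morse lemma with parameters gives smooth coordinates in which $F=G(x,y)+|w|^2$, with $w\in E^{n-2}$. Lemma 4, (i) and (iii) show that $Z_\alpha$ is regular. For $n=1$, apply Lemma 4 to $F(x)+y^2$.

Let $c$ be the least of the indices. Balls of larger index have probability tending to zero, and we discard them. For the others put $\mu_\alpha=Z_\alpha/\sum_\beta Z_\beta$. Then $P_\lambda$ is asymptotic to the path $\gamma$ which gives $z^\alpha$ the mass $\mu_\alpha$.

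Use the variable $s=\log\lambda$, and put
$$U_\alpha=-\frac{d\log Z_\alpha}{ds}\ge0,\qquad U=\sum\mu_\alpha U_\alpha .$$
Since $\log Z_\alpha$ is convex in $\lambda$, for $a>1$ we have
$$\frac{\log(Z_\alpha(\lambda)/Z_\alpha(a\lambda))}{a-1}\le U_\alpha\le\frac{\log(Z_\alpha(\lambda/a)/Z_\alpha(\lambda))}{1-1/a}.$$
Letting $a\downarrow1$ shows that $U_\alpha\to c$ in density. Also $\int_0^TU_\alpha\,ds=cT+o(T)$, and $(c-U_\alpha)_+$ is bounded. Hence $\int_0^T|U_\alpha-c|\,ds=o(T)$, and likewise for $U$.

The quantity
$$v=\sum\Big|\frac{d\mu_\alpha}{ds}\Big|=\sum\mu_\alpha|U_\alpha-U|$$
thus satisfies $\int_0^Tv\,ds=o(T)$ and $v\le2U$. The variance of $\lambda F$ under $P_\lambda$, conditioned on the retained balls, is $U-dU/ds$. It dominates the variance of the conditional means $U_\alpha$, so $v^2\le U-dU/ds$.

Use $v\le2U$ where $U\le c+1$, and the last inequality elsewhere. The integral of $dU/ds$ over $\{U>c+1\}$ is the increment of $(U-c-1)_+$. We obtain
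$$\int_0^Tv^2ds\le2(c+1)\int_0^Tv\,ds+(c+1)\int_0^T|U-c|\,ds+U|_{s=0}=o(T).$$
Held constant for $\lambda\le1$, the path $\gamma$ has speed $(\operatorname{diam}S)\,v/\lambda$. Its action at $\lambda=e^T$ is a constant times
$$\int_0^\infty\min(1,e^{T-s})v^2ds=\int_T^\infty e^{T-u}\int_0^uv^2\,ds\,du=o(T).$$
For $n\le2$ the rank condition is automatic, and Theorem 1(b) gives the converse. Q.E.D.

**Proof of Theorem 2(b):** Use coordinates $(x,y,w)\in E^1\times E^3\times E^{n-4}$, centered in turn at $z^1$ and $z^2$. Put
$$t=e^{-1/x^2},\qquad\epsilon_\pm=t^{1/4}\big(1\pm\tfrac12\cos\log t\big)^2,\qquad F_\pm=(|y|^2-\epsilon_\pm)^2+t+|w|^2,$$
with $t=\epsilon_\pm=0$ at $x=0$. The functions $F_\pm$ are smooth and vanish only at the origin. Use $F_+$ near $z^1$, $F_-$ near $z^2$, and squared distance near any other $z^\alpha$. Join these to the constant $1$ by a partition of unity.

Uniformly for $\epsilon\ge0$,
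$$\int_{E^3}e^{-\lambda(|y|^2-\epsilon)^2}dy=\frac{2\pi}{\sqrt\lambda}\int_{-\infty}^\infty(\epsilon+u/\sqrt\lambda)_+^{1/2}e^{-u^2}du=\frac{2\pi^{3/2}\sqrt\epsilon}{\sqrt\lambda}+O(\lambda^{-3/4}).$$
For small $|x|$, truncating the integrations in $y$ and $w$ causes exponentially small errors. Changing the variable from $x$ to $t$, and then rescaling $t$ by $1/\lambda$, gives
$$\begin{aligned}\int_{-x_0}^{x_0}\sqrt{\epsilon_\pm}\,e^{-\lambda t}dx&=\int_0^{t_0}t^{-7/8}\big(1\pm\tfrac12\cos\log t\big)(\log1/t)^{-3/2}e^{-\lambda t}dt\\&=\lambda^{-1/8}(\log\lambda)^{-3/2}\Big[\Gamma(\tfrac18)\pm\tfrac12\operatorname{Re}\big(\lambda^{-i}\Gamma(\tfrac18+i)\big)+o(1)\Big].\end{aligned}$$
Dominated convergence applies on $t\le\lambda^{-1/2}$, and the rest is exponentially small.

The resulting order $\lambda^{-5/8}(\log\lambda)^{-3/2}$ dominates the error $\lambda^{-3/4}$. After the Gaussian integration in $w$, it also dominates the contributions $O(\lambda^{-n/2})$ of the other minima. The weight of $z^1$ is therefore
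$$\frac12+\frac{\operatorname{Re}\big(\lambda^{-i}\Gamma(\frac18+i)\big)}{4\Gamma(\frac18)}+o(1).$$
The Gamma function has no zeros, so the amplitude is positive. Any speed of an asymptotic path has $\int_1^\lambda g\ge c\log\lambda$ for large $\lambda$. By (7), its action is at least $c^2\log\lambda$. Q.E.D.

## From Pincus Paths to Cooling Schedules

An annealing procedure uses $P_\lambda$ only along a schedule. Call a schedule *free* for a class if, for every sequence $\nu_j\in\mathcal P(K)$, some potential in the class has $W(P_{\lambda_j},\nu_j)\to0$. For this question the criterion is exact in all three classes.

**Theorem 3:** *Let $K$ contain two distinct points $z,z'$. Fix one of the three classes, assuming (1) for $\mathcal C^\flat$ and $\mathcal C^\omega$. Then the following are equivalent:*

*(a) The schedule is free.*

*(b) For some potential in the class, $P_{\lambda_j}$ tends to the point mass at $z$ for even $j$ and to the point mass at $z'$ for odd $j$.*

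*(c) $D(\lambda)=o(\Phi(\lambda))$.*

*For the class of all potentials, (c) says that $\sum_j(\lambda_{j+1}-\lambda_j)^{-1}<\infty$.*

**Proof:** Lemma 3 shows that (c) implies (a), and (a) plainly implies (b).

Assume (b). The sum of the two relative entropies between $P_{\lambda_j}$ and $P_{\lambda_{j+1}}$ is
$$H_j=\Delta_j\big(\bar F(\lambda_j)-\bar F(\lambda_{j+1})\big)=\Delta_j\int_{\lambda_j}^{\lambda_{j+1}}V .$$
Let $p_j$ be the $P_{\lambda_j}$-probability of a fixed small ball about $z$. The log-sum inequality gives
$$H_j\ge(p_j-p_{j+1})\log\frac{p_j(1-p_{j+1})}{p_{j+1}(1-p_j)}\to\infty .$$
By (2), $\sum_jH_j\min(\lambda,\lambda_j)/\Delta_j\le\Psi(\lambda)$. Hence $D\le O_M(1)+\Psi/M$ for every $M$. Since $\Psi=O(\Phi)$ and $\Phi\to\infty$, (c) follows.

For $\Phi(\lambda)=\lambda$, finiteness of $D$ forces $\sum1/\Delta_j<\infty$. This in turn gives $D=o(\lambda)$ by dominated convergence. Q.E.D.

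For instance, $\lambda_j=(j+1)^p$ is free for continuous potentials exactly when $p>2$. A geometric schedule $\lambda_j=q^j$ has $D$ of order $\log\lambda$. It is free for continuous potentials but, under (1), for no Hölder class.

The difference between $o$ and $O$ in Theorem 1(c) is a real one for Hölder classes. The path with weights $\sin^2(\epsilon\log(1+\lambda))$ and $\cos^2(\epsilon\log(1+\lambda))$ at $z$ and $z'$ has action $O(\epsilon^2\log\lambda)$. It alternates between the two point masses along a schedule with $D$ of order $\log\lambda$. By Theorem 3, no Hölder potential follows it, however small $\epsilon>0$ is. On the other hand, the Lipschitz potential of Theorem 2(b) follows a path which requires action of order $\log\lambda$.

We leave open an exact path criterion for $\mathcal C^\omega$, and whether Theorem 2(a) holds for all smooth potentials in dimension three. All our results concern the equilibrium distributions $P_\lambda$. They show what can happen to Pincus' formula even when every stage of the annealing is sampled exactly.
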